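# $p$-value rewinding and iterated extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test martingales protect a $p$-value against an analyst who chooses when to stop. They do not protect it against one who returns to an earlier point of the study and collects the later data again. We find the exact worst-case effect of such "rewinding". With $T$ batches of data and $k$ rewinds, a level-$\alpha$ test rejects a true null with probability at most $\Pr(\mathrm{Bin}(T+k,\alpha^{1/T})\ge T)$, and this bound is attained for every $T$, $k$ and $\alpha$. The proof uses an Azéma–Yor process built from the running maximum of a curve.

## 1. The problem of rewinding

A scientist collects data in $T$ batches. The final result is not significant, although it looked promising after the third batch. She decides that something went wrong at that point, discards the later batches, and collects them again. We call this a *rewind*. It is more dangerous than starting over, because she keeps the lucky part of her data.

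Balsubramani (2020) studies peeking at a statistic $f$ through the martingale $\mathbb E[f\mid\mathcal F_t]$. He estimates the ultimate maximum of a martingale by its conditional expectation, and then considers the peeked maximum of that estimate. Over a finite horizon, this amounts to applying the operator

$$\mathcal Sf:=\max_{0\le t\le T}\mathbb E[f\mid\mathcal F_t]$$

twice. We ask what its further iterates measure, and how large they can be.

The $k$th iterate is the value of $k$ rewinds (Proposition 2). Our main result, Theorem 5, is that the largest false-positive rate obtainable with $k$ rewinds is exactly

$$G_{T,k}(\alpha):=\Pr\big(\mathrm{Bin}(T+k,\alpha^{1/T})\ge T\big)=\alpha\sum_{j=0}^k\binom{T+j-1}{j}\big(1-\alpha^{1/T}\big)^j. \tag{1}$$

The analyst may see a branch to its end before discarding it, revive old branches, and redesign each batch in light of everything she has seen. In the worst case, none of this does better than repeating each bad batch immediately.

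The edges of (1) are known:

- For $k=0$ it is the inequality of Ville (1939).
- For $T=1$ it is the Šidák correction.
- For $k=1$ it is the sharp martingale prophet inequality of Hill and Kertz (1983); see also Dubins and Pitman (1980).
- As $T\to\infty$ it becomes a Poisson law familiar from rare-event simulation.
- As $\alpha\to0$ it matches a union bound used in cryptography.

To our knowledge, the inequality is new whenever $T,k\ge2$. It can be exponentially small when both limiting bounds are vacuous.

Section 2 gives the model, and Section 3 explains why the finite horizon is the difficulty. Section 4 states the results, and Section 5 relates them to earlier work. Most proofs are in Appendix A. Appendix B treats the $z$-test.

## 2. Setup: supermartingales that can go back

Let the filtration $(\mathcal H_n)$ record everything the analyst has seen, including discarded data.

**Definition 1.** A *rewound supermartingale* consists of a stopping time $\tau$, adapted values $M_0=1$ and $M_1,\dots,M_\tau\ge0$, and $\mathcal H_{n-1}$-measurable *parents* $a(n)\in\{0,\dots,n-1\}$, such that

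$$\mathbb E[M_n\mid\mathcal H_{n-1}]\le M_{a(n)}\qquad\text{on }\{n\le\tau\}.$$

The parents make $\{0,\dots,\tau\}$ a tree rooted at $0$. Step $n$ is a *rewind* if $a(n)$ already has a child. The process has *type* $(T,k)$ if, almost surely, the tree has depth at most $T$ and there are at most $k$ rewinds. Its maximum is $S:=\max_{n\le\tau}M_n$.

An ordinary test supermartingale is the case $a(n)=n-1$.

For the main example, let the batches $X_1,\dots,X_T$ take values in standard Borel spaces, and put $\mathcal F_t=\sigma(X_1,\dots,X_t)$. A node is a partial data set. A child appends one fresh batch, drawn from its conditional null law. Any test supermartingale, evaluated at the nodes, satisfies Definition 1. This covers fixed-sample tests too: a rejection region $A$ gives the martingale $\Pr(A\mid\mathcal F_t)/\Pr(A)$.

**Proposition 2 (Iterated extrema).** Let $f$ be a bounded statistic. Suppose the analyst completes the study and then, $k$ times, chooses some $t\le T$, keeps her current first $t$ batches, and redraws the rest. The largest expected final value of $f$ is $\mathbb E[\mathcal S^kf]$, and it is attained.

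*Proof.* Let $V_j$ be the value of a complete data set with $j$ choices left, so that $V_0=f$. Choosing $t$ is worth $\mathbb E[V_{j-1}\mid\mathcal F_t]$. Maximizing over $t$ gives $V_j=\mathcal SV_{j-1}$. ∎

## 3. Warm-up: what if the batches never run out?

Ignore the depth limit, and suppose each branch is finished before the next begins. A branch starts from a value no larger than the current record. By Ville's inequality, conditionally on the past, it multiplies the record by a factor stochastically at most $1/U$, with $U$ uniform on $[0,1]$. So, for independent uniforms $U_i$,

$$\Pr(S\ge1/\alpha)\le\Pr(U_0\cdots U_k\le\alpha)=\alpha\sum_{j=0}^k\frac{\log^j(1/\alpha)}{j!}=:G_{\infty,k}(\alpha). \tag{2}$$

This argument summarizes the past by one number, which is not enough at a finite depth. Compare two saved states. The first has one batch left and rejection probability $0.27$. The second has two batches left, and rejects if two fair coins both land heads.

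With one attempt the first state is better, since $0.27>0.25$. With two attempts the second is better, since $0.5>1-0.73^2$. The ranking depends on the remaining budget, so we will keep a separate record for every budget.

## 4. Estimating extrema under rewinding

### 4.1 The running maximum of a curve

A *state* is a pair $u=(h,x)$. Its height $h\ge0$ is the number of batches left, and its value $x=x(u)\in[0,1]$ plays the role of the conditional rejection probability. The state is *live* if $h\ge1$ and $0<x<1$. For a live state, put $q=1-x^{1/h}$ and, for $j\ge0$,

$$\pi_j(u)=\binom{h+j-1}{j}xq^j,\qquad \phi_j(u)=\sum_{i\ge j}\pi_i(u),\qquad \lambda_j(u)=\frac{\pi_j(u)}{\phi_j(u)}.$$

These are the mass function, tail and hazard rate of the number of failures before $h$ successes, in trials with success probability $x^{1/h}$. In particular $\lambda_0(u)=x$. For all other states, set $\lambda_j=0$ and $\phi_j=1$. In every case $\phi_j=\prod_{i<j}(1-\lambda_i)$.

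**Lemma 3 (Comparing hazard curves).** Let $u=(h,x)$ and $w=(h',x')$ be live.

(a) $\lambda_j(u)$ is nondecreasing in $j$, and strictly increasing if $h\ge2$.

(b) If $h'<h$ and $\lambda_j(w)\le\lambda_j(u)$, then $\lambda_{j+1}(w)\le\lambda_{j+1}(u)$.

(c) If $h'<h$, then

$$D_j(u,w):=\frac{\phi_{j+1}(w)}{\phi_j(u)}+\frac{x'}{x}\lambda_j(u)$$

is nondecreasing in $j$. If $D_1=D_0$, then $h'=h-1$ and $x'=x^{(h-1)/h}$.

A *run* is a finite sequence of states $u_t=(h-t,x_t)$, $t=0,1,\dots$. Suppose $u_0$ is live, and fix an integer $m\ge0$. At time $t$, the running maximum of the hazard curves and its associated tail are

$$\Lambda_j=\max_{s\le t}\lambda_j(u_s),\qquad \Phi_j=\prod_{i<j}(1-\Lambda_i).$$

The *owner* $o_j$ is the earliest state attaining $\Lambda_j$. It is live, because $\lambda_j(u_0)>0$. Using these time-$t$ quantities, define

$$c_j=\frac{\phi_j(o_j)}{\Phi_j}\cdot\frac{\lambda_{j+1}(o_j)-\lambda_j(o_j)}{x(o_j)},\qquad H_t=\Phi_m\Big(1+\sum_{j<m}c_j\Big),\qquad Y_t=\Phi_m-H_tx_t. \tag{3}$$

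**Theorem 4 (An Azéma–Yor process for curves).** The following hold pathwise along every run with a live initial state.

(a) $Y_0=\phi_{m+1}(u_0)$.

(b) $0<\Phi_m\le H_t\le1+m/x_0$. In particular, $Y_t\le(1-x_t)\Phi_m$.

(c) $Y_t-Y_{t-1}\ge-H_{t-1}(x_t-x_{t-1})$.

So $Y$ is a submartingale whenever $x$ is a supermartingale. To see the connection with the classical process, take $m=1$. Then

$$1-Y_t=\bar x+h^*\big(1-\bar x^{1/h^*}\big)x_t,$$

where $\bar x$ is the largest live value so far and $h^*$ is the height at which it was first reached. As $h^*\to\infty$ this becomes $\bar x-x_t\log\bar x$, the Azéma–Yor estimate of the ultimate maximum capped at $1$.

### 4.2 The worst-case null distribution

Multiplying one such process for each branch of the tree gives the main result.

**Theorem 5 (Ville's inequality with rewinds).** Let $T\ge1$, $k\ge0$ and $0<\alpha<1$. Every rewound supermartingale of type $(T,k)$ satisfies

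$$\Pr(S\ge1/\alpha)\le G_{T,k}(\alpha).$$

For every $T$, $k$ and $\alpha$, some rewound supermartingale of type $(T,k)$ attains equality.

The extremal example is a *hurdle test*. Put $\theta=\alpha^{1/T}$. Each batch passes with probability $\theta$, multiplying $M$ by $1/\theta$, and otherwise sends $M$ to zero. The analyst repeats each failed batch, and stops after $T$ passes or $k+1$ failures. She reaches $1/\alpha$ exactly when the $T$th pass comes within $T+k$ trials, which has probability (1).

### 4.3 Consequences and examples

**Corollary 6 (A corrected $p$-value).** Let $P$ be a valid $p$-value computed from $T$ batches. Let $P_{\min}$ be its smallest value over the complete data sets produced with at most $k$ rewinds.

(a) $P_{\min}$ stochastically dominates $B^T$, where $B\sim\mathrm{Beta}(T,k+1)$. Equivalently, $G_{T,k}(P_{\min})$ is a valid $p$-value.

(b) Take independent uniform batches and $P=(\max_tX_t)^T$. For each $\alpha$, some strategy gives $\Pr(P_{\min}\le\alpha)=G_{T,k}(\alpha)$.

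(c) Every bounded statistic $f\ge0$ satisfies $\mathbb E[\mathcal S^kf]\le\int_0^\infty G_{T,k}(\Pr(f>y))\,dy$.

At nominal level $0.05$, the worst-case false-positive rates are as follows. The column $T=1$ is also the rate obtained by simply starting over.

| | $T=1$ | $T=2$ | $T=5$ | $T=\infty$ |
|---|---|---|---|---|
| $k=1$ | 0.098 | 0.128 | 0.163 | 0.200 |
| $k=2$ | 0.143 | 0.218 | 0.315 | 0.424 |
| $k=3$ | 0.185 | 0.312 | 0.475 | 0.648 |

Replacing $1-\alpha^{1/T}$ by $1$ in (1) gives the union bound $\binom{T+k}{k}\alpha$. Both this and (2) can be far from the truth. Take $\alpha=2^{-T}$ and $k=4T/5$, and let $T\to\infty$. The union bound diverges and (2) tends to $1$, whereas Hoeffding's inequality gives $G_{T,k}(\alpha)\le e^{-T/90}$.

The same formula applies when the limited resource is the total amount of data.

**Corollary 7 (A budget of batches).** Suppose a rewound supermartingale has depth at most $T$ and $\tau\le n$, where $n\ge T$. The probability that some node of depth $T$ has value at least $1/\alpha$ is at most $\Pr(\mathrm{Bin}(n,\alpha^{1/T})\ge T)$. This bound is attained.

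### 4.4 Which tests are the most vulnerable?

**Theorem 8 (Equality).** Let $k\ge1$, and let $A\in\mathcal F_T$ have null probability $\alpha\in(0,1)$. Then $\mathbb E[\mathcal S^k\mathbf 1_A]=G_{T,k}(\alpha)$ if and only if

$$\Pr(A\mid\mathcal F_t)\in\{0,\alpha^{1-t/T}\}\quad\text{almost surely, for every }t\le T.$$

So only hurdle tests are exactly extremal. The bound is still relevant to ordinary tests: the one-sided $z$-test approaches it both as $T\to\infty$ and as $\alpha\to0$ (Appendix B).

## 5. Discussion

### 5.1 Rewinding in other settings

**Sequential testing.** Recent refinements of Ville's inequality account for overshoot (de la Peña et al., 2026) and for random times that look ahead (Balsubramani, 2026). There the analyst evaluates a path but cannot redraw it. Hill and Kertz (1983) prove that a $[0,1]$-valued martingale started at $\alpha$ satisfies $\mathbb E\max_{t\le T}x_t\le\alpha+T\alpha(1-\alpha^{1/T})$. This is the bound for $\mathcal S\mathbf 1_A$, and Corollary 6(c) extends it to all iterates.

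**Rare-event simulation.** Multilevel splitting rewinds on purpose. The Poisson law in (2) appears in the analysis of Guyader, Hengartner and Matzner-Løber (2011). Equal passage probabilities are known to be efficient in splitting (Lagnoux, 2006). Boland, El-Neweihi and Proschan (1994) compare sums of geometric variables, which here amounts to comparing equal and unequal hurdles. Theorem 5 compares equal hurdles with every process and every adaptive strategy. Azarmehr et al. (2026) study algorithmic questions about rewinding a given Markov chain.

**Interactive proofs.** Ben-Sasson, Chiesa and Spooner (2016) relate the security of the Fiat–Shamir transformation to *state-restoration* attacks. The prover may return to any partial transcript it has reached, send a message, and receive a fresh challenge. For $T$ rounds, soundness error $\alpha$ and $n$ challenges, their general bound is $\binom nT\alpha$, up to how the last message is counted. It is tight to first order for small $\alpha$.

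Corollary 7 gives the exact worst case of this game, namely $\Pr(\mathrm{Bin}(n,\alpha^{1/T})\ge T)$. To apply it, let $\alpha M$ be the best acceptance probability an ordinary prover can achieve from the given transcript. The hurdle test corresponds to sequential repetition, whose vulnerability is well known (see Attema, Fehr and Klooß, 2022). The corollary shows that no protocol is more vulnerable, at any budget.

### 5.2 Technical tools

Processes that are affine in a martingale, with coefficients depending on its maximum, are due to Azéma and Yor (1979). Balsubramani (2020) shows that in discrete time they become supermartingales, with a defect at each new record. Identity (4) below is the corresponding defect for our process. Deriving martingale inequalities from pathwise ones follows, among others, Acciaio et al. (2013).

Lemma 3(a), Lemma 3(b) and the final averaging step of Lemma 3(c) are standard kinds of hazard-rate comparison (Shaked and Shanthikumar, 2007). The new ingredients are the quantity $D_j$, the process (3), and the product over branches.

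### 5.3 Future work

Corollary 6(c) is sharp for indicators. We have not determined the best bound on $\mathbb E[\mathcal S^kf]$ for a general law of $f$.

The correction also needs a limit on $k$ fixed in advance, and it needs each batch to be attached to its parent before being seen. The second condition cannot be dropped. Let $T=2$, let batches be uniform on $20$ values, and reject when the two batches agree. An analyst who picks two of $21$ batches in hindsight always rejects, although $G_{2,19}(0.05)<1$. The exact cost of such selection is a separate problem.

## Appendix A. Proofs of results

### A.1 Preliminaries on hazard curves

**Proof of Lemma 3.** For a live state, let

$$r_j=\frac{\pi_{j+1}}{\pi_j}=q\,\frac{h+j}{j+1},\qquad\text{so that}\qquad \frac1{\lambda_j}=1+\frac{r_j}{\lambda_{j+1}}=1+r_j+r_jr_{j+1}+\cdots.$$

Write $q'$ for the value of $q$ at $w$.

(a) The ratio $r_j$ is nonincreasing in $j$, and strictly decreasing if $h\ge2$. The series gives the claim.

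(b) If $r_j(w)\le r_j(u)$, the claim follows from $1/\lambda_{j+1}=(1/\lambda_j-1)/r_j$. Otherwise $r_i(w)>r_i(u)$ for all $i\ge j$, because

$$\frac{r_i(w)}{r_i(u)}=\frac{q'(h'+i)}{q(h+i)}$$

increases with $i$. The series then gives $1/\lambda_{j+1}(w)\ge1/\lambda_{j+1}(u)$.

(c) Here $h\ge2$. Telescoping gives

$$\phi_j(u)D_j=\sum_{i\ge j}\Big[\pi_{i+1}(w)+\frac{x'}{x}\big(\pi_i(u)-\pi_{i+1}(u)\big)\Big]=:\sum_{i\ge j}\pi_i(u)\,d_i.$$

Define

$$b_n=\prod_{l=0}^{n-1}\frac{q'(h'+l)}{q(h-1+l)},\qquad b_0=1.$$

The formula for $\pi$ gives

$$\frac{\pi_{i+1}(w)}{\pi_i(u)}=\frac{x'}{x}\cdot\frac{q(h-1)\,b_{i+1}}{i+1},\qquad 1-r_i(u)=1-q-\frac{q(h-1)}{i+1}.$$

Therefore

$$d_i=\frac{x'}{x}\Big[1-q+q(h-1)\,\frac{b_{i+1}-b_0}{i+1}\Big].$$

Since $h'\le h-1$, the ratios $b_{n+1}/b_n$ are nondecreasing. Hence

$$b_{n-1}+b_{n+1}\ge2\sqrt{b_{n-1}b_{n+1}}\ge2b_n,$$

so $b$ is convex. Its chord slopes from $0$ are then nondecreasing, and so is $d$. If $N$ has mass function $\pi(u)$, then $D_j=\mathbb E[d_N\mid N\ge j]$, which is nondecreasing in $j$.

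If $D_1=D_0$, then $d$ is constant, so $b$ is affine. Equality in the arithmetic–geometric mean inequality then forces $b\equiv1$. Thus $q'(h'+l)=q(h-1+l)$ for all $l$, which gives $q'=q$ and $h'=h-1$. ∎

### A.2 Deferred proofs

**Proof of Theorem 4.**

(a) At time $0$, every owner is $u_0$ and $\Phi_j=\phi_j(u_0)$. The sum in (3) telescopes to $x_0(1+\sum_{j<m}c_j)=\lambda_m(u_0)$. So $Y_0=\phi_m(u_0)(1-\lambda_m(u_0))=\phi_{m+1}(u_0)$.

(b) All hazards are less than $1$, so $\Phi_m>0$. Lemma 3(a) gives $c_j\ge0$. An owner $o_j\ne u_0$ has $\lambda_j(o_j)>\lambda_j(u_0)$, so $x(o_j)>x_0$ by Lemma 3(b). Since $\Phi_m\le\Phi_j$ for $j<m$, it follows that $\Phi_mc_j\le1/x_0$.

(c) Let $\Lambda,\Phi,o,c$ refer to time $t-1$, and use tildes for time $t$. Put $w=u_t$. By Lemma 3(b), applied to each earlier live state,

$$\{j<m:\lambda_j(w)>\Lambda_j\}=\{0,\dots,\ell-1\}\quad\text{for some }0\le\ell\le m.$$

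If $\ell=0$, which includes the case where $w$ is not live, then $\Phi_m$ and $H$ do not change, and (c) is an equality.

Suppose $\ell\ge1$. Then $w$ becomes the owner of the indices $j<\ell$, and the indices $\ell\le j<m$ keep their owners. With $\rho=\phi_\ell(w)/\Phi_\ell$, we have

$$\tilde\Phi_j=\phi_j(w)\quad(j\le\ell),\qquad \tilde\Phi_j=\rho\,\Phi_j\quad(\ell\le j\le m),$$

$$\tilde c_j=\frac{\lambda_{j+1}(w)-\lambda_j(w)}{x_t}\quad(j<\ell),\qquad \tilde c_j=\frac{c_j}{\rho}\quad(\ell\le j<m).$$

Set $\psi_j=\phi_{j+1}(w)/\Phi_j$, so that $\psi_0=1-x_t$ and $\psi_\ell=\rho(1-\lambda_\ell(w))$. Substituting in (3) gives

$$Y_t=\Phi_m\Big(\psi_\ell-x_t\sum_{\ell\le j<m}c_j\Big),\qquad Y_{t-1}-H_{t-1}(x_t-x_{t-1})=\Phi_m\Big(\psi_0-x_t\sum_{j<m}c_j\Big).$$

Because $o_j$ attains $\Lambda_j$, we have $\phi_{j+1}(o_j)/\Phi_{j+1}=\phi_j(o_j)/\Phi_j$. Consequently

$$\psi_{j+1}-\psi_j+x_tc_j=\frac{\phi_j(o_j)}{\Phi_j}\big(D_{j+1}(o_j,w)-D_j(o_j,w)\big).$$

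Summing over $j<\ell$ yields

$$Y_t-Y_{t-1}+H_{t-1}(x_t-x_{t-1})=\Phi_m\sum_{j<\ell}\frac{\phi_j(o_j)}{\Phi_j}\big(D_{j+1}(o_j,w)-D_j(o_j,w)\big). \tag{4}$$

Every $o_j$ has greater height than $w$, so each term is nonnegative by Lemma 3(c). ∎

**Proof of Theorem 5.** Attainment was shown in Section 4.2. For the bound, stop at the first node with $M_n\ge1/\alpha$, if there is one. Give node $n$ the state $(T-\operatorname{depth}(n),x_n)$, where $x_n=\min(1,\alpha M_n)$. Every parent then has positive height and value less than $1$, and

$$\mathbb E[x_n\mid\mathcal H_{n-1}]\le x_{a(n)}.$$

*Step 1: cut the tree into runs.* Run $0$ begins at the root $v_0$. The $i$th rewind is the first step of run $i$, which begins at that step's parent $v_i$. Any other step has a childless parent. That parent is the last node of exactly one run, and the step extends that run.

In the end there are runs $0,\dots,K$ with $K\le k$, so $\tau\le T(k+1)$. The run to which step $n$ belongs is $\mathcal H_{n-1}$-measurable. For $i\ge1$, the node $v_i$ lies both on run $i$ and on a run of smaller index.

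*Step 2: form a product over runs.* Let $Y^i$ be the process (3) along run $i$, with $m=k-i$. A run that starts at value $0$ stays there almost surely, and for it we set $Y^i\equiv1$. Define

$$Z_n=\prod_i\frac{(Y^i)^+}{\phi_{k-i+1}(v_i)},$$

where the product is over the runs begun by step $n$, each evaluated at its current last node.

By Theorem 4(a), each factor starts at $1$. Each step changes only one factor, and that factor is chosen predictably. By Theorem 4(b,c) and the conditional Jensen inequality, the conditional mean of its new value is at least its old value. The other factors are nonnegative, so $\mathbb E[Z_n\mid\mathcal H_{n-1}]\ge Z_{n-1}$ on $\{n\le\tau\}$. Since $\tau$ is bounded,

$$\mathbb EZ_\tau\ge1. \tag{5}$$

*Step 3: bound the product pathwise.* We claim that

$$Z_\tau\le\frac{\mathbf 1\{S<1/\alpha\}}{\phi_{k+1}(v_0)}. \tag{6}$$

If $S\ge1/\alpha$, some run ends at value $1$, and its factor vanishes by Theorem 4(b).

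Otherwise, let $\Gamma^i_j$ be the maximum of $\lambda_j$ over the whole of run $i$. Theorem 4(b) gives $(Y^i)^+\le\prod_{j<k-i}(1-\Gamma_j^i)$. Grouping the factors by $j$,

$$Z_\tau\le\prod_{j=0}^k\ \frac{\prod_{0\le i\le\min(K,\,k-j-1)}(1-\Gamma^i_j)}{\prod_{0\le i\le\min(K,\,k-j)}(1-\lambda_j(v_i))}. \tag{7}$$

Fix $j$. Put $L_{-1}=\lambda_j(v_0)$ and $L_i=\max(L_{i-1},\Gamma^i_j)$. By Step 1, $\lambda_j(v_i)\le\min(L_{i-1},\Gamma_j^i)$. Therefore

$$(1-L_{i-1})(1-\Gamma^i_j)\le(1-L_i)(1-\lambda_j(v_i)).$$

Telescoping up to $e=\min(K,k-j-1)\ge-1$ gives

$$\prod_{i=0}^e\frac{1-\Gamma_j^i}{1-\lambda_j(v_i)}\le\frac{1-L_e}{1-\lambda_j(v_0)}.$$

The $j$th denominator in (7) has at most one further factor, $1-\lambda_j(v_{e+1})$, and this is at least $1-L_e$. So the $j$th ratio in (7) is at most $1/(1-\lambda_j(v_0))$. Multiplying over $j$ proves (6).

Together, (5) and (6) give $\Pr(S<1/\alpha)\ge\phi_{k+1}(T,\alpha)=1-G_{T,k}(\alpha)$. ∎

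**Proof of Corollary 6.** Let $A\in\mathcal F_T$. Apply Theorem 5 to $\Pr(A\mid\mathcal F_t)/\Pr(A)$; the cases $\Pr(A)\in\{0,1\}$ are trivial. This shows that some complete data set lies in $A$ with probability at most $G_{T,k}(\Pr(A))$.

(a) Take $A=\{P\le\alpha\}$. The variable $B$ is distributed as the $T$th smallest of $T+k$ independent uniforms, so $G_{T,k}$ is the distribution function of $B^T$.

(b) The event $\{P\le\alpha\}$ is the hurdle test.

(c) Use the optimal strategy of Proposition 2, take $A=\{f>y\}$, and integrate over $y$. ∎

**Proof of Corollary 7.** A tree containing a node of depth $T$ has at least $T$ nodes with children. So at least $T$ of its steps are not rewinds, and at most $n-T$ are.

Stop just before rewind number $n-T+1$, if there is one. This is a stopping time because parents are predictable, and it leaves the tree unchanged on the event in question. Now apply Theorem 5 with $k=n-T$. The hurdle strategy takes at most $n$ steps and attains the bound. ∎

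**Proof of Theorem 8.** Write $x_t=\Pr(A\mid\mathcal F_t)$ and $\theta=\alpha^{1/T}$. Suppose first that $x_t\in\{0,\theta^{T-t}\}$ for all $t$. By the martingale property, each step from a positive value stays positive with conditional probability $\theta$. Rewinding to the last positive value then achieves (1).

Conversely, assume equality, and apply the proof of Theorem 5 to the optimal strategy of Proposition 2. Then (5) must be an equality. Run $0$ is completed first, so its process $Y$, with $m=k$, satisfies $\mathbb E[Y_{\mathrm{end}}^+]=Y_0$. Now $H$ is bounded and $x$ is a martingale. It follows that, almost surely, Theorem 4(c) is an equality at every step of run $0$, and $Y_{\mathrm{end}}\ge0$.

We argue by induction along the run. Suppose $u_t=(h,\theta^h)$ with $h\ge2$, and that $u_t$ owns every index, as $u_0$ does. Then $H_t>\Phi_m$, by Lemma 3(a) and $m\ge1$. Let $s>t$ be the first time with $x_s>\theta^h$, if there is one. By Lemma 3(b), no owner changes before $s$.

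If $x_s=1$, the run ends with $Y_s<0$, which has probability zero. Otherwise $u_s$ is live, because $x_T\in\{0,1\}$, and (4) applies with $\ell\ge1$. Its first term must vanish, so Lemma 3(c) gives $s=t+1$ and $x_s=\theta^{h-1}$.

Hence, on $\{x_{t+1}\ne\theta^{h-1}\}$, the martingale never again exceeds $\theta^h$. There $A$ almost surely fails, and so $x_{t+1}=0$. On the complementary event, $u_{t+1}$ has the same $q$ as $u_t$ and strictly smaller ratios $r_j$. It therefore owns every index, and the induction continues. The last step needs no argument, since $x_T\in\{0,1\}$. ∎

## Appendix B. A standard example: the $z$-test

**Proposition 9.** Let $X_1,\dots,X_T$ be independent standard normals, and let $A=\{\sum_tX_t\ge z_\alpha\sqrt T\}$ have probability $\alpha$. For fixed $k$,

$$\frac{\mathbb E[\mathcal S^k\mathbf 1_A]}{G_{T,k}(\alpha)}\to1$$

in each of two limits: (a) $T\to\infty$ with $\alpha$ fixed; (b) $\alpha\to0$ with $T$ fixed.

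*Proof.* The ratio is at most $1$ by Corollary 6(c), so only lower bounds are needed.

(a) Realize the batches as rescaled increments of a Brownian motion $W$ on $[0,1]$, with filtration $(\mathcal W_s)$. Then $A=\{W_1\ge z_\alpha\}$. On $L^2(\mathcal W_1)$, define

$$\mathcal S_Tf=\max_{t\le T}\mathbb E[f\mid\mathcal W_{t/T}],\qquad \mathcal S_\infty f=\sup_{s\le1}\mathbb E[f\mid\mathcal W_s].$$

The operator $\mathcal S_T$ agrees with $\mathcal S$ on functions of the batches. By Doob's inequality, all these operators are $2$-Lipschitz on $L^2$. Brownian martingales are continuous, so $\mathcal S_Tf\to\mathcal S_\infty f$ in $L^2$ by dominated convergence. By induction, $\mathcal S_T^k\mathbf 1_A\to\mathcal S_\infty^k\mathbf 1_A$ in $L^2$.

Let $N_s=\Pr(A\mid\mathcal W_s)$. We claim that

$$\mathbb E[\mathcal S^k_\infty\mathbf 1_A\mid\mathcal W_s]\ge G_{\infty,k}(N_s)\qquad\text{for all }s.$$

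This is an equality for $k=0$. If it holds for $k$, then $\mathcal S_\infty^{k+1}\mathbf 1_A\ge G_{\infty,k}(\sup_{s'\ge s}N_{s'})$. The martingale $N$ is continuous and ends in $\{0,1\}$. By optional stopping, the conditional law of this supremum given $\mathcal W_s$ is that of $\min(1,N_s/U)$. By (2),

$$\mathbb E\,G_{\infty,k}\big(\min(1,x/U)\big)=G_{\infty,k+1}(x),$$

which completes the induction. Now take $s=0$, and note that (1) converges term by term to (2).

(b) Put $c=z_\alpha/(2\sqrt T)$. Let the analyst always rewind to just before the first batch with $X_t\le c$, keeping the data if there is none. Her success probability is at least

$$\Pr\big(A,\ \min_tX_t>c\big)\sum_{j=0}^k\binom{T+j-1}{j}\Pr(X_1\le c)^j.$$

On $A$, the sample mean $\bar X$ is at least $2c$. The residuals $X_t-\bar X$ are independent of $\bar X$, and $c\to\infty$. So the first factor is at least

$$\alpha\Pr\big(\min_t(X_t-\bar X)>-c\big)=\alpha(1-o(1)).$$

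The sum tends to $\binom{T+k}{k}$, and $G_{T,k}(\alpha)\le\binom{T+k}{k}\alpha$. ∎
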